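# Signs and Effect Sizes from Terminated Random Experiments: Finite-Sample Error Control Beyond the False Discovery Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem on the Terminating-Random Experiments (T-Rex) selector bounds the expected fraction of selected variables whose coefficients are exactly zero. We prove a stronger guarantee for a version of the selector whose experiments are Lasso paths. Every selected variable is reported with a sign and a positive lower bound on its effect size, and the expected fraction of incorrect reports is at most the target level. This implies control of both the false discovery rate (FDR) and the directional FDR. If the dummies match the law of the predictors, the result holds for every sample size, number of experiments, coefficient vector and noise distribution, and the number of included dummies may be chosen from the data. The proof rests on a deterministic identity: removing an overstated effect from the response leaves the rest of the Lasso solution unchanged. We also obtain confidence bounds that remain valid under any post hoc calibration. Sign control extends to general convex penalties and to nonparametric case-control models.

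## I. Introduction and Motivation

A discovery in a genome-wide association study (GWAS) is rarely reported as a bare index. One states whether a variant raises or lowers a trait, and by how much. The false discovery rate (FDR) protects neither statement. If a trait depends weakly on all candidates, then no coefficient is zero and every selector has FDR zero, even if half of its signs are wrong.

The T-Rex selector of Machkour, Muma, and Palomar [1] appends $L$ dummies to the predictors, stops a forward selection once $T$ dummies have entered, and takes a vote over $K$ such experiments. Theorem 1 of [1] asserts FDR control for fixed $T$ and $L$ as $K\to\infty$. Its derivation uses a large-sample limit and three assumptions: independent null variables (A-1), a negative hypergeometric bound on the number of selected nulls (A-2), and a negligible contribution of the active variables to the error estimate (A-3). Later work treats dependent predictors [2], [4], memory requirements [3], and generalized linear models [5], again with the FDR as the criterion. For the FDR itself, finite-sample control is available for one experiment with exchangeable dummies [6, Theorem 3.1], and repeated experiments can be merged through e-values [7], [8].

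Less is known about signs and effect sizes when $p>n$. Barber and Candès [9] control the directional FDR under Gaussian noise after screening on part of the sample. Their signs refer to the screened submodel. They can be carried over to the full model if screening misses nothing, or in special cases such as independent Gaussian predictors. The guarantee for the debiased Lasso [10] is asymptotic and requires sparsity. The obstacle for methods based on dummies is that a variable with a nonzero coefficient, however small, is not exchangeable with a dummy given the response.

A related line of research controls the false coverage-statement rate (FCR) of selected confidence intervals [11], [12], [13]. It takes marginal intervals or e-values as its input. In regression, these can be obtained by inverting randomization tests [14] over the possible values of every coefficient. Conditional post-selection inference [15] concerns the coefficients of the selected submodel.

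We show that a Lasso path with dummies already contains valid statements about signs and effect sizes. Our main results are the following:

1. The FCR of the reported signs and lower bounds is at most the target level, for finite $n$ and $K$ and data-driven $T$, without A-2 or A-3 (Theorem 1). Dependent predictors are covered if their conditional laws are known.
2. For independent predictors and $n\to\infty$, the dummies may follow any centered law with finite positive variance (Theorem 2).
3. The number of false reports in an experiment has binomial moments no larger than those of a negative hypergeometric variable. This gives confidence bounds that hold simultaneously for all $T$ and all voting levels (Theorem 3).
4. The directional FDR is also controlled for symmetric convex penalties, and for binary responses with an unspecified regression function (Theorem 4).

To our knowledge, Theorem 1 is the first finite-sample guarantee of this kind for signs and effect sizes read from a full-sample Lasso path with $p>n$. For $K=1$, the selected set is that of the FDR procedure in [6] applied to our entry levels, so the stronger conclusion costs no discoveries.

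The selector differs from that of [1] in three respects. The path ends at a preset correlation level, a variable is ranked by its last entry into the path, and the vote is calibrated as in [7], [8]. We make no claim about the error estimate used in [1].

*Notation:* The columns of $X\in\mathbb R^{n\times p}$ are $x_1,\dots,x_p$, and $X_{-j}$ omits column $j$. The numbers of zero and nonzero coefficients are $p_0$ and $p_1$. The norm $\|\cdot\|$ is Euclidean.

*Organization:* Section II defines the selector, Section III presents the results, and Section IV concludes. The remaining proofs are in the Appendix.

## II. The Signed T-Rex Selector

### A. FDR, Directional FDR, and FCR

Let
$$y=X\beta+\epsilon, \tag{1}$$
where $\beta\in\mathbb R^p$ is fixed and arbitrary, and $X$ and $\epsilon$ are random. All predictor and dummy columns are assumed to be nonzero.

A *claim* is a pair $(j,\theta)$ with $\theta\neq0$. It is *true* if $\beta_j/\theta\ge1$, that is, if $\beta_j$ has the sign of $\theta$ and $|\beta_j|\ge|\theta|$. For a list $\mathcal R$ of $R$ claims on distinct variables, define
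$$
\mathrm{FCR}=\mathbb E\left[\frac{|\{(j,\theta)\in\mathcal R:\ \beta_j/\theta<1\}|}{R\vee1}\right].
$$
This is the criterion of [11] for half-lines that exclude zero. Replacing the condition $\beta_j/\theta<1$ by $\beta_j\theta\le0$ defines $\mathrm{FDR}_{\rm dir}$, and replacing it by $\beta_j=0$ defines the FDR. Hence
$$\mathrm{FDR}\le\mathrm{FDR}_{\rm dir}\le\mathrm{FCR}.$$

### B. Terminated Lasso Paths

Let $\widetilde X$ consist of $X$ and $L$ dummies, and let $\rho:\mathbb R^n\to[0,\infty)$ be a fixed convex loss. For $u>0$, the set
$$
\mathcal B(y,u)=\operatorname*{arg\,min}_{b\in\mathbb R^{p+L}}\Big\{\rho(y-\widetilde Xb)+u\sum_i\|\tilde x_i\|\,|b_i|\Big\} \tag{2}
$$
is nonempty, convex, and compact. We do not assume that it is a single point.

The default is $\rho=\|\cdot\|$, the square-root Lasso [18]. While the residual is nonzero, it follows the ordinary Lasso path on the normalized columns. The parameter $u$ is then the largest absolute correlation between a column and the residual, so the noise level need not be known. The squared, Huber, and absolute losses are also allowed. The path is terminated at a level $\kappa>0$ that is fixed in advance.

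**Definition 1 (Entry level).** For $t\ge\kappa$ and $s\in\{-1,1\}$, let
$$m_i^s(t)=\min\{s\,b_i:\ b\in\mathcal B(y,u),\ \kappa\le u\le t\}.$$
Column $i$ *persists to $t$ with sign $s$* if $m_i^s(t)>0$. Its entry level $W_i$ is the infimum of all $t\ge\kappa$ to which it persists with neither sign.

On $[\kappa,\infty)$, the map $u\mapsto\mathcal B(y,u)$ is uniformly bounded and has a closed graph. The minimum is therefore attained, and persistence to $t$ extends slightly beyond $t$. Also, $0\in\mathcal B(y,u)$ for large $u$. It follows that $W_i<\infty$ and that
$$\text{column } i \text{ persists to } t\iff t<W_i. \tag{3}$$
In words: *$W_i$ is the level at which column $i$ enters the path for the last time before termination.* Columns that are inactive at termination have $W_i=\kappa$. The entry levels depend only on the response and the normalized columns, and permuting the columns permutes them accordingly.

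### C. Methodology

Fix thresholds $c_1,\dots,c_L\in[0,\infty]$. For each $j$, fix a nonempty set $\mathcal K_j\subseteq\{1,\dots,K\}$ of experiments that vote on variable $j$. By default, all experiments vote on all variables.

**Step 1:** In each experiment $k$, append $L$ dummies to $X$ and compute the path (2) down to $\kappa$.

**Step 2:** For $1\le T\le L$, let $\tau_T$ be the $T$th largest entry level among these dummies, and put
$$\mathcal C_k(T)=\{j\le p:\ W_j>\tau_T\}.$$
By (3), each $j\in\mathcal C_k(T)$ persists to $\tau_T$ with some sign $s$. Attach to it the claim $\theta_{k,j}(T)=s\,m_j^s(\tau_T)$. Put $\theta_{k,j}(T)=0$ for all other $j$.

**Step 3:** Let $T_k$ be the largest $T$ with $|\mathcal C_k(T)|\ge c_T$. Put $\mathcal C_k=\mathcal C_k(T_k)$ and $\theta_{k,j}=\theta_{k,j}(T_k)$. If no $T$ qualifies, put $T_k=1$, $\mathcal C_k=\varnothing$, and $\theta_{k,j}=0$.

**Step 4:** Fuse the experiments through the *weighted occurrence*
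$$\Psi(j,\theta)=\frac1{|\mathcal K_j|}\sum_{k\in\mathcal K_j}\frac{\mathbb 1\{\theta_{k,j}/\theta\ge1\}}{T_k}.$$

Suppose that the Lasso path is unique, that no variable leaves it, and that at least $T$ dummies enter before termination. Then it agrees with LARS [19], and $\mathcal C_k(T)$ is the candidate set of [1].

A fixed $T$ corresponds to $c_T=0$ with all other thresholds infinite. The choice $c_T=pT/(\alpha_0(L+1))$, for a constant $\alpha_0>0$, determines $T_k$ from the data.

### D. Problem Statement

Given a target level $\alpha\in(0,1)$, call a list of $R$ claims on distinct variables *feasible* if
$$\Psi(j,\theta)\ge\frac{p}{\alpha(L+1)R}\qquad\text{for every listed }(j,\theta). \tag{4}$$
We seek a longest feasible list. To find it, sort the numbers $\max_\theta\Psi(j,\theta)$ and take the largest $R$ for which the $R$th largest meets (4), or $R=0$ if there is none. For each of the top $R$ variables, report the feasible $\theta$ of largest modulus.

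For fixed $T$, condition (4) reads $pT/((L+1)vR)\le\alpha$, where $v$ is the smallest vote share of a listed claim. For $K=1$ and $\alpha_0=\alpha$, the whole list produced by the experiment is feasible.

## III. Main Results

### A. FCR Control

**Definition 2 (Matched dummies).** Experiment $k$ is *matched to variable $j$* if $x_j/\|x_j\|$ and the $L$ normalized dummies of that experiment are exchangeable given $(X_{-j},\epsilon)$.

The conditioning is on the noise rather than the response, so this property does not involve $\beta$. Section III-B shows how to achieve it.

For $\mathcal J\subseteq\{1,\dots,p\}$, write
$$y^{\mathcal J}=y-\sum_{j\in\mathcal J}\beta_jx_j.$$
This response is not observable and is used only in the analysis. The following lemma is deterministic and holds for every design.

**Lemma 1 (Removal of overstated effects).** *Suppose that $\mathcal J\subseteq\mathcal C_k(T)$ and that all claims $(j,\theta_{k,j}(T))$, $j\in\mathcal J$, are false. If $y$ is replaced by $y^{\mathcal J}$, then $\mathcal C_k(T')$ is unchanged for every $T'\ge T$, and the variables in $\mathcal J$ keep their signs.*

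*Proof.* See Appendix A. ∎

The proof linearizes the penalty on an orthant. This device is familiar from Lasso-based inference [15], [16], and the monotone dependence of a Lasso coefficient on the response is exploited in [17]. Here it is used to show that the data-driven termination is preserved along with the solution.

The second lemma is essentially known [6]. We include a leave-one-out proof in the style of [20] that allows ties.

**Lemma 2 (Exchangeable entry levels).** *If the joint law of the entry levels in experiment $k$ is invariant under permutations of variable $j$ and the dummies, then*
$$\mathbb E\big[\mathbb 1\{j\in\mathcal C_k\}/T_k\big]\le 1/(L+1).$$

*Proof.* See Appendix B. ∎

**Theorem 1 (FCR control).** *Suppose that, for every $j$, all experiments in $\mathcal K_j$ are matched to $j$. Then, for all $n,p,K,L\ge1$ and all $\beta\in\mathbb R^p$, every data-dependent choice of a feasible list satisfies*
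$$\mathrm{FDR}\le\mathrm{FDR}_{\rm dir}\le\mathrm{FCR}\le\alpha.$$
*Moreover:*

*(i) If matching holds only for $j$ in a fixed set $\mathcal G$, then the false claims on $\mathcal G$ contribute at most $\alpha|\mathcal G|/p$ to the FCR. In particular, matching the null variables gives $\mathrm{FDR}\le\alpha p_0/p$.*

*(ii) If matching holds for all $j$ and each map $x_j\mapsto-x_j$ preserves the joint law of the predictors, dummies, and noise, then $\mathrm{FDR}_{\rm dir}\le\alpha(p_0+p_1/2)/p$.*

*Proof.* Let $e_{k,j}$ be the value of $(L+1)\mathbb 1\{j\in\mathcal C_k\}/T_k$ when experiment $k$ is run with the response $y^{\{j\}}$. Let $e_j$ be the average of $e_{k,j}$ over $k\in\mathcal K_j$. The response $y^{\{j\}}$ is a function of $(X_{-j},\epsilon)$. Under matching, Lemma 2 therefore applies to these runs and gives $\mathbb E[e_j]\le1$.

Let $(j,\theta)$ be a false claim on the list, and let $k$ contribute to $\Psi(j,\theta)$, so that $\theta_{k,j}/\theta\ge1$. Then $(j,\theta_{k,j})$ is false as well, since otherwise
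$$\beta_j/\theta=(\beta_j/\theta_{k,j})(\theta_{k,j}/\theta)\ge1.$$
By Lemma 1, passing to $y^{\{j\}}$ preserves $\mathcal C_k(T')$ for all $T'\ge T_k$. Since $T_k$ is the largest qualifying index, it preserves $T_k$ and $\mathcal C_k$. Hence $e_{k,j}=(L+1)/T_k$, with the observed value of $T_k$. Averaging over $k$ and using (4), we obtain
$$e_j\ge(L+1)\Psi(j,\theta)\ge\frac p{\alpha R}. \tag{5}$$
Consequently, for every realization,
$$\frac{|\{\text{false listed claims on }\mathcal G\}|}{R\vee1}\le\frac\alpha p\sum_{j\in\mathcal G}e_j. \tag{6}$$
Taking expectations proves (i) and the main statement.

For (ii), let $\beta_j\ne0$. If a listed claim on $j$ has the wrong sign, then so does every contributing experiment, and Lemma 1 preserves that sign. Thus (5) remains true when $e_j$ counts only the runs in which $j$ has sign $-\operatorname{sign}\beta_j$. Negating $x_j$ changes neither $y^{\{j\}}$ nor the entry levels computed from it, but reverses the sign of $j$. The restricted average therefore has expectation at most $1/2$. Summing over $j$ as in (6) completes the proof. ∎

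**Remark 1 (Two-sided intervals).** For a listed variable $j$, rerun the same experiments on $y-b_0x_j$, where $b_0$ may depend on the data. A claim $\theta$ from this run states that $(\beta_j-b_0)/\theta\ge1$. Accept it if it meets (4) with the original $R$. The response $y^{\{j\}}$ is the same for all $b_0$, so a false accepted claim again implies (5). Such claims can supply the opposite endpoint of an interval, and the FCR of the resulting intervals is still at most $\alpha$.

**Remark 2 (Sharpness).** Let $\widetilde X$ be a uniformly random orthonormal frame, $\epsilon$ independent standard Gaussian noise, and $\rho=\|\cdot\|^2/2$. Then $W_i=\kappa\vee|\tilde x_i^\top y|$, and the reported bound is $|x_j^\top y|-\tau_T$. This is the analogue of the inner endpoint of the intervals in [11].

Take $K=1$ and $\alpha_0=\alpha$, and let $\alpha(L+1)/p$ be an integer. Then $\mathrm{FCR}\to\alpha$ as $\kappa\to0$ and $\beta\to0$ (see Appendix B). The bound in Theorem 1 is thus sharp even when no variable is null.

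### B. Dummy Generation

Suppose that $\epsilon$ is independent of $X$. Its entries may be dependent, heteroscedastic, and heavy-tailed. Matching holds in each of the following cases.

1. *Independent Gaussian predictors.* If $x_j\sim\mathcal N(0,\sigma_j^2I)$ with unknown $\sigma_j$, then the standard normal dummies of [1] match all variables. This remains true after centering.
2. *Independent columns with a common known law.* Independent dummies from that law match all variables.
3. *An arbitrary known design law.* Take the sets $\mathcal K_j$ to be disjoint. For $k\in\mathcal K_j$, draw the dummies independently from the law of $x_j$ given $X_{-j}$, as in the conditional randomization test [14].

The third case needs separate experiments for each variable. Because Theorem 1 covers every feasible list, it suffices to run them for a shortlist, which may be chosen from the same data.

In the large-sample regime of [1], no knowledge of the marginal laws is needed for independent predictors.

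**Theorem 2 (Dummy generation).** *Fix $p,K,L$ and $c>0$, and take $\rho=\|\cdot\|$ and $\kappa=c/\sqrt n$. Let all entries of the predictors, the dummies, and the noise be independent. Within each of these vectors, let the entries share a law that does not depend on $n$ and has mean zero and finite positive variance. Then every choice of a feasible list satisfies*
$$\limsup_{n\to\infty}\ \sup_{\beta\in\mathbb R^p}\mathrm{FCR}\le\alpha.$$

*Proof.* See Appendix C. ∎

### C. Post Hoc Calibration

Lemma 1 removes several effects at once, which gives access to higher moments. Let $V_k(T)$ be the number of false claims among $(j,\theta_{k,j}(T))$, $j\in\mathcal C_k(T)$. Define
$$\Phi_T(j,\theta)=\frac1K\sum_{k=1}^K\mathbb 1\{\theta_{k,j}(T)/\theta\ge1\},\qquad \eta=\frac p{L+1}.$$

**Theorem 3 (Simultaneous bound).** *Suppose that in each experiment all $p+L$ normalized columns are exchangeable given $\epsilon$. Then, for every $\beta$ and all $k$, $T$, and $m\ge1$,*
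$$\mathbb E\binom{V_k(T)}m\le\binom pm\binom{T+m-1}m\Big/\binom{L+m}m. \tag{7}$$
*For $\delta\in(0,1)$, put $\ell_T=\log(T(T+1)/\delta)$. With probability at least $1-\delta$, for all $T\le L$ and all lists $\mathcal R$ of claims on distinct variables, the number of false claims in $\mathcal R$ is at most*
$$
\sum_{(j,\theta)\in\mathcal R}\big(1-\Phi_T(j,\theta)\big)+\eta T+\sqrt{2\eta(1+\eta)T\ell_T}+\big(\eta+\tfrac12\big)\ell_T. \tag{8}
$$

*Proof.* See Appendix D. ∎

The right side of (7) is the $m$th binomial moment of $\mathrm{NHG}(p+L,p,T)$. So the urn model that [1] uses for null variables also bounds, in this sense, wrong signs and overstated effects. For fixed $L$, the bound (8) may be evaluated at a voting level and a value of $T$ chosen by any rule, including the calibration rule of [1]. For fixed $\eta$ and $\delta$, its last two terms are $o(T)$.

### D. Extension to Other Selection Methods

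We now fix $T_k=T$ and report signs only, so that $\theta_{k,j}\in\{-1,0,1\}$ and all listed claims have $\theta=\pm1$. Fusion is still governed by (4). We consider two settings.

**(a) Convex penalties.** Model (1) holds. Each experiment computes the residual $r$ of penalized least squares with a fixed convex penalty that is coercive and invariant under signed permutations. Ridge regression and the elastic net are examples. The sets $\mathcal C_k(T)$ are formed from the scores $W_i=|\tilde x_i^\top r|$, and candidate $j$ receives the sign of $x_j^\top r$. For $k\in\mathcal K_j$, the law of $x_j$ and the dummies given $(X_{-j},\epsilon)$ is invariant under signed permutations.

**(b) Binary responses.** The rows of $(X,y)$ are i.i.d., $y_i\in\{-1,1\}$, and $\pi(x)$ is the probability that $y_i=1$ given the predictors $x$. A claim $(j,\theta)$ is a directional error if $\theta\pi$ is nonincreasing in coordinate $j$. In logistic and probit regression, this means $\theta\beta_j\le0$. For $k\in\mathcal K_j$ and given $(X,y)$, the dummies are i.i.d. from the law of $x_j$ given $X_{-j}$.

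Each step of an experiment computes a residual $r$ from $y$ and the included columns. Any rule with $y_ir_i\ge0$ for all $i$ is allowed, for example $r_i=\mathbb 1\{y_i=1\}-\hat\pi_i$ with fitted probabilities $\hat\pi_i\in[0,1]$. The remaining column with the largest $|\tilde x^\top r|$ is included and receives the sign of $\tilde x^\top r$. Ties are broken by an independent, uniformly random priority order. The experiment stops at the $T$th dummy.

**Theorem 4 (Directional FDR control).** *In settings (a) and (b), for all $n,p,K,L\ge1$ and $1\le T\le L$, every choice of a feasible list satisfies $\mathrm{FDR}_{\rm dir}\le\alpha$.*

*Proof.* See Appendix E. ∎

## IV. Conclusion

Terminated Lasso experiments support statements about the sign and size of each selected effect, at the error level that was previously attached to selection alone. The guarantee holds in finite samples, requires neither sparsity nor a noise model, and stays meaningful when no coefficient is zero. The finite-sample results rely on dummies that match the predictors. Two questions remain open: whether Theorem 1 holds for LARS without the Lasso modification, and whether $T$ can be chosen from the data without loss in the settings of Theorem 4.

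## Appendix: Proofs

### A. Proof of Lemma 1

Let $s_j$ be the sign of $j\in\mathcal J$, and define the open convex set
$$\mathcal O=\{b:\ s_jb_j>0\text{ for all }j\in\mathcal J\}.$$
Let $d\in\mathbb R^{p+L}$ agree with $\beta$ on $\mathcal J$ and vanish elsewhere. Fix $u\in[\kappa,\tau_T]$. Since the claims are false, every $b\in\mathcal B(y,u)$ satisfies
$$s_jb_j\ge m_j^{s_j}(\tau_T)>\max\{0,s_j\beta_j\},\qquad j\in\mathcal J.$$
Thus both $\mathcal B(y,u)$ and $\mathcal B(y,u)-d$ lie in $\mathcal O$.

Let $f$ be the objective in (2). Obtain $g$ from $f$ by replacing $|b_j|$ with $s_jb_j$ for $j\in\mathcal J$. Then $g$ is convex, $g\le f$, and $g=f$ on the closure of $\mathcal O$. Each point of $\mathcal B(y,u)$ is a local, and hence global, minimizer of $g$. If $g$ had a minimizer outside $\mathcal O$, convexity would give one on the boundary of $\mathcal O$. That point would minimize $f$, contradicting $\mathcal B(y,u)\subseteq\mathcal O$. Therefore $\arg\min g=\mathcal B(y,u)$.

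Define $f'$ and $g'$ in the same way for $y^{\mathcal J}=y-\widetilde Xd$. The difference $g'(b-d)-g(b)$ is constant in $b$, so
$$\arg\min g'=\mathcal B(y,u)-d\subseteq\mathcal O.$$
Since $f'\ge g'$ with equality on $\mathcal O$, these two functions have the same minimizers. We have shown that
$$\mathcal B(y^{\mathcal J},u)=\mathcal B(y,u)-d,\qquad\kappa\le u\le\tau_T. \tag{9}$$

By (9), the columns in $\mathcal J$ persist to $\tau_T$ with the same signs under both responses. For $t\in[\kappa,\tau_T]$, any other column persists to $t$ under one response exactly when it does under the other. By (3), entry levels at most $\tau_T$ are unchanged, and those above $\tau_T$ stay above it. At most $T-1$ dummies lie above $\tau_T$. Hence $\tau_{T'}$ and $\mathcal C_k(T')$ are unchanged for all $T'\ge T$. ∎

### B. Proofs of Lemma 2 and Remark 2

Sort the entry levels of $j$ and the dummies as $w_1\ge\dots\ge w_{L+1}$, breaking ties at random. Condition on these values and on the entry levels of the other predictors. The position $I$ of $j$ is then uniform on $\{1,\dots,L+1\}$. The quantities
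$$n_T=1+|\{i\le p:\ i\ne j,\ W_i>w_{T+1}\}|,\qquad T^*=\max\{T\le L:\ n_T\ge c_T\}$$
are fixed by the conditioning.

Suppose that $j\in\mathcal C_k$. For every $T\ge T_k$ we have $j\in\mathcal C_k(T)$, and hence $I\le T$, $\tau_T=w_{T+1}$, and $|\mathcal C_k(T)|=n_T$. So $T^*$ exists, $T_k=T^*$, and $I\le T^*$. The conditional expectation of $\mathbb 1\{j\in\mathcal C_k\}/T_k$ is therefore zero if $T^*$ does not exist. Otherwise it is at most $\mathbb P(I\le T^*)/T^*=1/(L+1)$. This proves Lemma 2.

In Remark 2, the entry levels converge to the i.i.d. continuous scores $|\tilde x_i^\top\epsilon|$. Almost surely, the selected set eventually equals the set $\mathcal C_1$ computed from these scores, and all claims are eventually false. So the FCR converges to
$$\sum_j\mathbb E\big[\mathbb 1\{j\in\mathcal C_1\}/(|\mathcal C_1|\vee1)\big].$$
Put $a=\alpha(L+1)/p$, a positive integer. Then $T^*=\max\{T\le L:an_T\ge T\}$ exists. Since $n_T$ is nondecreasing and $an_T\le ap\le L$, maximality gives $T^*=an_{T^*}$. Without ties, $j\in\mathcal C_1$ holds exactly when $I\le T^*$, and then $|\mathcal C_1|=n_{T^*}$. Each summand thus equals $a/(L+1)=\alpha/p$. ∎

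### C. Proof of Theorem 2

Inequality (6) does not use matching. It therefore suffices to show that $\limsup\mathbb E[e_{k,j}]\le1$ along every sequence of coefficient vectors with $\beta_j=0$.

Scale the noise to unit variance and the columns to unit norm. Let $\gamma\in\mathbb R^{p+L}$ be the resulting coefficient vector, with zeros for the dummies. By the law of large numbers, we may pass to a subsequence along which $\gamma$ converges in probability to a constant $\gamma^\infty\in[-\infty,\infty]^{p+L}$. The Gram matrix $G=\widetilde X^\top\widetilde X$ converges in probability to the identity. By the central limit theorem, $Z=\widetilde X^\top\epsilon$ converges in law to a standard Gaussian vector $Z^\infty$. With probability tending to one, $\epsilon$ is outside the column span, so no residual vanishes.

Fix $M>c$. Let $c\le\sqrt n\,u\le M$ and $b\in\mathcal B(y,u)$, with residual $r=\epsilon-\widetilde X(b-\gamma)$. Optimality gives
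$$G(b-\gamma)=Z-u\|r\|z,\qquad z\in\partial\|b\|_1.$$
Thus $\|r-\epsilon\|\le O_P(1)+O_P(n^{-1/2})\|r\|$. Uniformly in $u$ and $b$, it follows that $\|r\|/\sqrt n\to1$ in probability, that $b-\gamma=O_P(1)$, and that
$$b_i+u\|r\|z_i=\gamma_i+Z_i+o_P(1).$$
So $b_i$ is obtained by soft thresholding $\gamma_i+Z_i+o_P(1)$ at $\sqrt n\,u+o_P(1)$.

Since $M$ is arbitrary, the variables $\sqrt n\,W_i$ converge jointly in law in $[0,\infty]$ to $c\vee|\gamma_i^\infty+Z_i^\infty|$. The indicators of $W_i=\kappa$ converge along with them to those of $|\gamma_i^\infty+Z_i^\infty|\le c$. In the limit, a dummy can tie with another column only at $c$. Hence all comparisons between predictors and dummies converge jointly in law. These comparisons determine the bounded variable $e_{k,j}$. The limit is invariant under permutations of $j$ and the dummies, so Lemma 2 bounds the limiting expectation by one. ∎

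### D. Proof of Theorem 3

Fix $\mathcal J$ with $|\mathcal J|=m$. If experiment $k$ makes false claims on all of $\mathcal J$ at $T$, then Lemma 1 gives $\mathcal J\subseteq\mathcal C_k(T)$ under the response $y^{\mathcal J}$. Under that response, the entry levels of $\mathcal J$ and the dummies are exchangeable. Sort them with random tie-breaking. The inclusion forces all members of $\mathcal J$ into the first $T+m-1$ positions, which has probability $\binom{T+m-1}m/\binom{L+m}m$. Summing over $\mathcal J$ proves (7).

The right side of (7) is at most $\binom{T+m-1}m\eta^m$. Put $a=\eta+1/2$ and let $0<h<1/a$. Using $e^h-1\le h/(1-h/2)$, we obtain
$$
\mathbb E\,e^{hV_k(T)}\le\sum_{m\ge0}\binom{T+m-1}m\eta^m(e^h-1)^m
=\big(1-\eta(e^h-1)\big)^{-T}\le\Big(\frac{1-h/2}{1-ah}\Big)^T.
$$
By Jensen's inequality, the same bound holds for $\bar V(T)=K^{-1}\sum_kV_k(T)$. Furthermore,
$$\log\frac{1-h/2}{1-ah}=\eta h+\int_{1/2}^a\frac{wh^2}{1-wh}\,dw\le\eta h+\frac{\eta(1+\eta)h^2}{2(1-ah)}.$$

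If $\log\mathbb Ee^{hY}\le\nu h^2/(2(1-ah))$ for $0<h<1/a$, then $\mathbb P(Y>\sqrt{2\nu\ell}+a\ell)\le e^{-\ell}$ for all $\ell>0$ [21, Section 2.4]. Apply this to $Y=\bar V(T)-\eta T$ with $\nu=\eta(1+\eta)T$ and $\ell=\ell_T$. The failure probabilities sum over $T$ to at most $\delta$.

Finally, a false claim receives votes only from experiments whose own claim on that variable is false. The sum of $\Phi_T$ over the false claims of any list is therefore at most $\bar V(T)$. Writing $1=(1-\Phi_T)+\Phi_T$ for each false claim gives (8). ∎

### E. Proof of Theorem 4

Let $F_{k,j}$ be the event that experiment $k\in\mathcal K_j$ makes a directional error on $j$. Put $e_{k,j}=(L+1)\mathbb 1\{F_{k,j}\}/T$. Then (5) and (6) hold for directional errors, so it suffices to prove $\mathbb P(F_{k,j})\le T/(L+1)$.

*Setting (a).* If $\beta_j=0$, this follows from exchangeability. By symmetry, we may assume $\beta_j>0$.

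The residual $r(y)$ is unique and invariant under signed permutations of the columns. Let $b$ and $b'$ be solutions for $y$ and $y'$. Monotonicity of the subdifferential of the penalty gives $\langle r(y)-r(y'),\widetilde X(b-b')\rangle\ge0$, and hence
$$\langle r(y)-r(y'),\,y-y'\rangle\ge0. \tag{10}$$

List $x_j$, the dummies, and their negatives as $v_1,\dots,v_{2L+2}$. By the assumed invariance, we may hold this list fixed and assign the role of $x_j$ to a uniformly chosen $v_a$. The residual is then $r_a=r(y^{\{j\}}+\beta_jv_a)$. Say that $a$ *beats* $a'$ if $\langle v_a-v_{a'},r_a\rangle<0$. By (10), two indices cannot beat each other.

Call $a$ *bad* if its assignment produces $F_{k,j}$. In that case $\langle v_a,r_a\rangle=-W_j<0$, and at most $T-1$ dummies have a score of at least $W_j$. So $a$ fails to beat at most $T-1$ other indices.

We now count as in the analysis of the jackknife+ [22]. Among $N$ bad indices, each pair contains at least one failure. Thus $N(N-1)/2\le N(T-1)$, which gives $N\le2T-1$. It follows that
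$$\mathbb P(F_{k,j})\le\frac{2T-1}{2L+2}<\frac T{L+1}.$$

*Setting (b).* If $\pi$ is constant in coordinate $j$, exchangeability gives the bound. If it is not monotone in that coordinate, no directional error on $j$ is possible. By symmetry, assume that $\pi$ is nondecreasing and not constant in coordinate $j$. Only a negative sign is then an error.

Condition on $y$, $X_{-j}$, the dummies, and the priority order. This fixes the run without column $j$ and its residuals $r_1,\dots,r_M$. Let $\mathcal E$ be the set of vectors $x$ that, with the priority of $j$, would displace the winner at some step $m\le M$. Let $\mathcal E^-\subseteq\mathcal E$ consist of those that do so at some step with $x^\top r_m<0$. The full run agrees with this run until $j$ enters. So $j$ is included exactly when $x_j\in\mathcal E$, and $F_{k,j}$ implies $x_j\in\mathcal E^-$.

Since $y_ir_{m,i}\ge0$, membership in $\mathcal E^-$ is preserved when the products $y_ix_i$ are decreased. Let $d$ be a fresh dummy. Under the conditioning, the entries of $x_j$ are independent. By Bayes' rule, the law of $x_{ij}$ is that of $d_i$ reweighted by a nondecreasing function of $y_ix_{ij}$. We can therefore couple the two vectors so that $y_id_i\le y_ix_{ij}$ for all $i$. Averaging over the conditioning gives
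$$\mathbb P(F_{k,j})\le\mathbb P(d\in\mathcal E^-)\le\mathbb P(d\in\mathcal E)=\frac T{L+1}.$$
The last equality holds because $d$ and the $L$ dummies are exchangeable given $(y,X_{-j})$. ∎
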